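\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,pgfplots}
\usepackage[round]{natbib}
\pgfplotsset{compat=newest}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{What if Politicians are Almost Informed?\\ Data Errors and Targeted Benefits in a Close Race}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Senkov and Samsonov (2024), two politicians promise local public goods to an evenly split electorate. When the budget is large, perfect voter data let the incumbent win cheaply, and voters lose. We show that this outcome need not be the limit of outcomes with increasingly accurate data. Suppose both politicians' records carry additive errors with the same symmetric, single-peaked, unbounded and thin-tailed distribution, such as the normal. For budgets that exceed the mass of the challenger's swing voters, we find the limit of pure-strategy equilibrium outcomes in closed form. It is the same for all such distributions, and spending is higher than with perfect data. At every budget that can serve fewer than three quarters of the voters, the welfare ranking is reversed once the public good has a low enough value: perfect data hurt voters, but almost perfect data help them. The effect needs a close race, and we quantify how close.

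\medskip
\noindent{\footnotesize\textbf{Keywords:} microtargeting; distributive politics; measurement error\\
\textbf{JEL Classification Numbers:} C72, D72, D83.}
\end{abstract}

\section{Introduction}

Does a politician with very good voter data behave like one with perfect data? No voter file is free of mistakes. Perfect information is therefore a useful guide to the regulation of political data only if it approximates good information.

We study this question in the model of \citet{ss}. An Incumbent and a Challenger promise a local public good to voters, and the winner keeps the unspent budget. Each politician starts with half of the electorate, including some swing voters whom the rival can attract. With perfect data and a large budget, the Incumbent serves her own swing voters and keeps everything else. Without data, she has to answer the Challenger's spending with spending of her own. Senkov and Samsonov conclude that data harm voters when the budget is large or the public good has little value.

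We give each politician a record of every voter's position, add an error to it, and let the errors shrink. In the main case, the two politicians' errors have the same symmetric, single-peaked distribution with unbounded support and thin tails. If the Challenger cannot afford to serve all of his swing voters, we recover the perfectly informed outcome. If his budget is more than enough to do so, we do not. The Incumbent then serves a wider interval of voters, and its length grows with the budget. This interval does not depend on the error distribution, or on whether the politicians share a file or hold independent ones.

The reason is that a close race between well-informed politicians is decided by the few swing voters whom each of them overlooks. With perfect data, the Incumbent overlooks nobody, and the Challenger's spare money is useless. With unbounded errors, spare money always lets him widen his offer and overlook fewer of his supporters. The Incumbent must widen hers by the same amount. Better data reduce the number of votes at stake, but the whole election still depends on those votes.

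For an example, let the budget suffice for half of the voters and set the value of the public good to $\alpha=1/2$. A perfectly informed Incumbent serves $10\%$ of the voters, and an uninformed one serves $37.5\%$. An almost informed one serves $43.3\%$, and voters are best off in this last case. More generally, at any budget that can serve fewer than three quarters of the voters, almost perfect data are better than none when the public good has a sufficiently low value. These are parameters at which perfect data destroy nearly all of the voters' benefit. At all parameters, almost informed politicians deliver more than $5/9$ of the benefit that uninformed ones do.

We also delimit the effect. For the same large budgets and a shared file with additive, symmetric, single-peaked errors, the perfectly informed outcome is the limit if and only if the errors are bounded. An initial lead for the Incumbent weakens the effect, and we compute by how much.

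Section \ref{sec:lit} discusses earlier work, and Section \ref{sec:model} sets up the game. Section \ref{sec:analysis} states the results, and Section \ref{sec:disc} discusses their scope. Appendix \ref{app:proofs} contains the proofs. Appendix \ref{app:ext} treats leads, unequal precision, and files with a fixed share of mismatched records.

\section{Literature}\label{sec:lit}

The closest paper is \citet{ss}, from which we take the voters, the payoffs and the two benchmarks. It considers only perfect data and no data. It builds on the theory of targeted promises in \citet{myerson}, \citet{dl} and \citet{lp}. In those papers the politicians' information about voters is held fixed. \citet{en} show that better information can narrow public spending and reduce welfare, but the information they vary belongs to the voters.

The game is also related to Colonel Blotto games. \citet{vl} allow a player to be favored on each battlefield, much as our politicians are favored by their supporters, under complete information. \citet{pcam} compute the value of information when one player knows the values of two or three battlefields and the other does not. Here both players observe noisy records of a continuum of voters, and we ask how much the winner must spend. Our reduction to the cheapest offer that survives every counteroffer follows the logic of \citet{gs}, whose vote buyers move sequentially.

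It is well known that a little noise can change a game's outcome. \citet{bagwell} shows that it can remove a first-mover advantage in pure strategies. \citet{cvd} obtain a selection that is independent of the noise distribution, and \citet{wy} show that unrestricted perturbations can select any rationalizable action. Our Propositions \ref{pr:limit} and \ref{pr:other}(c) have the same respective flavors, but they do not follow from those results. Our politicians face no aggregate uncertainty, so beliefs about beliefs play no role. Moreover, our large-budget limit is not an equilibrium outcome of the game without noise.

\section{Model}\label{sec:model}

\subsection{Motivation}

A campaign does not observe a voter's position. It observes a score computed from other characteristics, and it can condition its promises only on that score. We add this feature to the model of \citet{ss}. Rival campaigns may buy their scores from one vendor or from different ones, so we allow their errors to be correlated.

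\subsection{Voters and politicians}

Voter positions $t$ are uniform on $[0,1]$. Voter $t$ gets $-(1-t)$ if the Incumbent ($I$, she) wins and $-t$ if the Challenger ($C$, he) wins. She gets an additional $\alpha(1-t)$ if the winner has promised her the public good, where $\alpha\in(0,1)$. Each voter sees the promises made to her and votes for the politician who gives her more. Define
\[
\ell=\frac{\alpha}{2(2-\alpha)},\qquad r=\frac{\alpha}{2(2+\alpha)},\qquad
L=\left[\tfrac12-\ell,\tfrac12\right],\qquad R=\left[\tfrac12,\tfrac12+r\right].
\]
Comparing payoffs shows that voters below $\frac12$ support the Challenger and voters above $\frac12$ support the Incumbent, with two exceptions. A voter in $L$ switches if only the Incumbent promises her the good. A voter in $R$ switches if only the Challenger does. We call $L$ the Challenger's swing voters and $R$ the Incumbent's. Note that $r<\ell<\frac12$, that $r<\frac16$, and that
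\[
\Delta\equiv\ell-r=4\ell r=\frac{\alpha^2}{4-\alpha^2}.
\]

\subsection{Data and platforms}

Politician $i$ has a real-valued record $z_i$ of each voter. The \emph{data} are the joint distribution of $(t,z_I,z_C)$ in the population, which both politicians know. If $z_I=z_C$, we say that the file is \emph{shared}.

A \emph{platform} is a Borel function from records to $[0,1]$. It gives the probability that a voter with a given record is promised the good. We write $x$ for the Incumbent's platform and $y$ for the Challenger's. Their costs are $c(x)=\E x(z_I)$ and $c(y)=\E y(z_C)$. A platform is \emph{affordable} if it costs at most the budget $v\in(0,1)$.

The politicians choose affordable platforms simultaneously, and their promises are drawn independently given the records. The Incumbent's vote share is then $\frac12+M(x,y)$, where
\begin{equation}\label{eq:M}
M(x,y)=\E\big[\one_L(t)\,x(z_I)(1-y(z_C))\big]-\E\big[\one_R(t)\,y(z_C)(1-x(z_I))\big].
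\end{equation}
She wins if $M\ge0$. The winner gets a \emph{rent} equal to $v$ minus the cost of the winning platform, and the loser gets zero.

Constant records give the uninformed scenario of \citet{ss}. The records $z_I=z_C=t$ give their informed scenario, with random promises allowed.

\subsection{Social welfare of voters}

The Incumbent will win in every equilibrium. Her platform induces the \emph{allocation} $q(t)=\E[x(z_I)\mid t]$, and $\int_0^1q=c(x)$. The integral of the voters' payoffs is $-\frac12+\frac{\alpha}{2}B(q)$, where
\[
B(q)=2\int_0^1(1-t)\,q(t)\,dt .
\]
We call $B$ the voters' \emph{benefit}.

Propositions 1--3 of \citet{ss} provide the benchmarks. With perfect data, the Incumbent spends the whole budget on voters in $L$ if $v<r$. If $v>r$, she serves exactly $R$, so $B=r(1-r)$. Without data, $q$ is constant, and both spending and the benefit equal
\[
U(v)=\frac{(2-\alpha)v}{2+\alpha-2\alpha v}=\frac{(1-4r)v}{1-4rv}.
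\]
Perfect data harm voters when $v>\bar v$, where $\bar v$ solves $U(\bar v)=r(1-r)$.

\subsection{Assumptions}

A sequence of data has \emph{vanishing errors} if $z_I-t$ and $z_C-t$ tend to zero in probability. Our main results concern additive errors whose scale $\sigma$ tends to zero.

\begin{assumption}\label{as:add}
The records are $z_i=t+\sigma e_i$. The pair $(e_I,e_C)$ is independent of $t$ and has the same distribution as $(e_C,e_I)$ and as $(-e_I,-e_C)$. Each $e_i$ has a density that is nonincreasing on $(0,\infty)$.
\end{assumption}

This covers a shared file, independent files, and jointly normal errors with any correlation. Let $e$ have the distribution of $e_i$, and let $H(u)=\Pr(|e|>u)$.

\begin{assumption}\label{as:thin}
The errors are unbounded and thin-tailed: $H(u)>0$ for all $u$, and $H(\kappa u)/H(u)\to0$ as $u\to\infty$ for every $\kappa>1$.
\end{assumption}

Normal, Laplace and logistic errors all qualify.

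\subsection{Solution concept}

As in \citet{ss}, an equilibrium is a Nash equilibrium between the two politicians in pure strategies. A platform may treat individual voters randomly, but the politicians do not randomize over platforms.

\section{Analysis}\label{sec:analysis}

We first describe equilibrium for arbitrary data. Call a platform $x$, affordable or not, \emph{safe} if it wins against every affordable $y$. Let $c^*$ be the lowest cost of a safe platform. A politician \emph{misses} those of his or her own swing voters who receive no promise from that politician. Their masses are
\[
n_I(x)=\E\big[\one_R(t)(1-x(z_I))\big],\qquad n_C(y)=\E\big[\one_L(t)(1-y(z_C))\big].
\]
Let $m(s)$ be the smallest value of $n_C(y)$ subject to $c(y)\le s$.

\begin{proposition}\label{pr:general}
For any data, the following hold.
\begin{enumerate}
\item[(a)] In every equilibrium, the Incumbent wins with a safe platform of cost $c^*$.
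\item[(b)] An equilibrium exists if $c^*\le v$ and either $m(v)>0$ or $m(v')=0$ for some $v'<v$.
\item[(c)] Let $0<\eta<v$. If $n_I(x)\le\eta\, m(v)$, then $\eta+(1-\eta)x$ is safe. Conversely, if $x$ is safe, then $n_I(x)\le m(v-\eta)/\eta$.
\end{enumerate}
\end{proposition}

Part (c) drives the analysis. At a cost of at most $\eta$, a politician can scatter promises over the whole electorate and collect a fraction $\eta$ of the voters whom the rival misses. The Incumbent must therefore keep her misses comparable to the fewest that the Challenger can achieve, and doing so is nearly sufficient. This comparison involves only the ratio of the two sides' misses. It does not involve the correlation between the files.

The next proposition is our main result. Define
\[
d(v)=\max\left\{0,\ \frac{v-\ell}{2},\ v-\frac12\right\},\qquad
S(v)=\left[\tfrac12-d(v),\ \tfrac12+r+d(v)\right]\cap[0,1].
\]

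\begin{proposition}\label{pr:limit}
Under Assumptions \ref{as:add} and \ref{as:thin}, an equilibrium exists for every $\sigma>0$. Let $v>r$. As $\sigma\to0$, along any selection of equilibria, the allocation converges in $L^1$ to $\one_{S(v)}$, and the Incumbent's rent converges to
\[
\max\big\{0,\ \min\{v-r,\ \Delta,\ 1-r-v\}\big\}.
\]
The limit is the perfectly informed outcome if and only if $v\le\ell$.
\end{proposition}

When $v>\ell$, the number $d(v)$ is the margin that the Challenger can afford to add on each side of $L$. If he does so, he misses a swing voter only when the error in her record exceeds $d(v)$. With thin tails, a slightly narrower margin produces many times more misses, and a slightly wider one produces many times fewer. By Proposition \ref{pr:general}(c), the Incumbent has to put the same margin around $R$.

Her only remaining advantage is that $R$ is shorter than $L$, so her rent is at most $\Delta$. With perfect data it would be $v-r$. For $\ell<v<1-\ell$, each additional unit of budget goes entirely to the Incumbent under perfect data, and entirely to voters under almost perfect data.

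We next examine the role of the assumptions.

\begin{proposition}\label{pr:other}
\begin{enumerate}
\item[(a)] Take any sequence of data with vanishing errors and any corresponding equilibria. If $v<r$, then $\int_Lq\to v$. If $r<v<\ell$, then $q\to\one_R$ in $L^1$.
\item[(b)] Let $v>\ell$, let the file be shared, and let Assumption \ref{as:add} hold. Equilibria exist for small $\sigma$. If $e$ is bounded, then $q\to\one_R$ in $L^1$. If $e$ is unbounded, then equilibrium spending satisfies
\[
\liminf_{\sigma\to0}c^*\ \ge\ r+\frac r\ell\,\min\left\{\frac{v-\ell}2,\ \frac12-\ell\right\}\ >\ r .
\]
\item[(c)] Let $v>\ell$, and let $S\subseteq[0,1]$ be a Borel set. Then $\one_S$ is the $L^1$ limit of equilibrium allocations for some sequence of data with vanishing errors if and only if $|R\setminus S|=0$ and $|S|\le v$, where $|\cdot|$ is Lebesgue measure.
\end{enumerate}
\end{proposition}

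The budget $v=\ell$ plays no role under perfect data, but it is the dividing line for robustness. Below it, the predictions of \citet{ss} survive every kind of small error. Above it, they fail for every unbounded distribution in part (b), including heavy-tailed ones. Part (c) shows that some restriction on the errors is needed for a unique prediction.

Finally, we compare almost informed politicians with uninformed ones. For $v>r$, Proposition \ref{pr:limit} shows that the voters' benefit converges to
\begin{equation}\label{eq:A}
A(v)=B(\one_{S(v)})=
\begin{cases}
(1-r)\,r, & r<v\le\ell,\\
(1-r)(v-\Delta), & \ell\le v\le1-\ell,\\
(1-r)(2v-1+r), & 1-\ell\le v\le1-r,\\
v^2, & 1-r\le v<1.
\end{cases}
\end{equation}
Let $\beta=\Delta+\frac{3}{4(1-r)}$. When $\beta^2>4\ell$, let $v_\pm=\frac12\big(\beta\pm\sqrt{\beta^2-4\ell}\big)$.

\begin{proposition}\label{pr:welfare}
Let Assumptions \ref{as:add} and \ref{as:thin} hold. If $v\le r$, the equilibrium benefit exceeds $U(v)$ for all small $\sigma$. If $v>r$, then $A(v)>U(v)$ in exactly the following cases:
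\begin{enumerate}
\item[(i)] $v<\bar v$;
\item[(ii)] $\alpha<\alpha^*$ and $v_-<v<v_+$, where $\alpha^*\approx0.636$ is the unique solution of $\beta^2=4\ell$ in $(0,1)$;
\item[(iii)] $\alpha>\frac23$ and $v>\hat v$, for a threshold $\hat v\in(1-\ell,1)$ that depends on $\alpha$.
\end{enumerate}
Here $r<\bar v<\ell$, and in case (ii) $\ell<v_-<v_+<1-\ell$. As $\alpha\to0$, we have $v_-\to0$ and $v_+\to\frac34$. Moreover, for all $v>r$,
\[
\frac{A(v)}{U(v)}\ \ge\ (1-r)(1-\Delta)\ >\ \frac59,
\]
and the first inequality is an equality at $v=\ell$.
\end{proposition}

Case (i) is the region in which perfect data also help. In cases (ii) and (iii), perfect data hurt voters and almost perfect data help them.

The contrast is greatest when the public good has little value. Fix $v$ and let $\alpha\to0$. Under perfect data, the voters' benefit relative to no data is $r(1-r)/U(v)$, which tends to zero. Under almost perfect data this ratio tends to one, and it does so from above if $v<\frac34$. The almost informed Incumbent keeps a rent of order $\alpha^2$, whereas the uninformed one keeps a rent of order $\alpha$. Against this, the voters in $S(v)$ are slightly richer than average and value the good less. The rent effect dominates below $v=\frac34$. Figure \ref{fig} shows the comparison for $\alpha=\frac12$.

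\begin{figure}[H]
\centering
\begin{tikzpicture}
\begin{axis}[width=13cm,height=7.5cm,xmin=0.1,xmax=1,ymin=0,ymax=1.5,
xlabel={budget $v$},ylabel={benefit relative to no data},legend pos=north east,samples=80]
\addplot[very thick,domain=0.16667:0.83333]{0.9*(x-1/15)*(1-0.4*x)/(0.6*x)};
\addlegendentry{almost perfect data}
\addplot[thick,dashed,domain=0.1:1]{0.09*(1-0.4*x)/(0.6*x)};
\addlegendentry{perfect data}
\addplot[very thick,domain=0.1:0.16667,forget plot]{0.09*(1-0.4*x)/(0.6*x)};
\addplot[very thick,domain=0.83333:0.9,forget plot]{0.9*(2*x-0.9)*(1-0.4*x)/(0.6*x)};
\addplot[very thick,domain=0.9:1,forget plot]{x*(1-0.4*x)/0.6};
\addplot[dotted,domain=0.1:1,forget plot]{1};
\end{axis}
\end{tikzpicture}
\caption{The voters' benefit divided by $U(v)$, for $\alpha=\frac12$. Here $\bar v\approx0.14$, $v_-\approx0.26$ and $v_+\approx0.64$.}
\label{fig}
\end{figure}

\section{Discussion}\label{sec:disc}

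At large budgets, the rent of a perfectly informed Incumbent rests on her being certain that she has reached all her swing voters. High accuracy is no substitute for this certainty in an evenly split electorate. Within the model, this suggests an alternative to banning voter data. A regulator could release the file with Laplace noise, the standard device of differential privacy \citep{dmns}. Proposition \ref{pr:limit} shows that arbitrarily little noise holds the rent to about $\Delta$ or less. In cases (ii) and (iii) of Proposition \ref{pr:welfare}, this policy is better for voters than both a ban and full disclosure.

The results concern close races. With normal errors, the mass of missed voters is exponentially small in $1/\sigma^2$, and any lead that shrinks more slowly than exponentially restores the perfectly informed outcome (Proposition \ref{pr:lead}). Gross errors are more powerful. If a share $\varepsilon$ of records is mismatched, the extra spending survives leads proportional to $\varepsilon$ (Proposition \ref{pr:mismatch}). Whether perfect data are a good approximation thus depends on the size of the errors relative to the lead.

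We have kept the continuum of voters and the absence of aggregate shocks. Finite electorates, popularity shocks and randomization over platforms are not covered. For heavy-tailed additive errors, we have bounded spending but have not found its limit.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proofs}\label{app:proofs}

We regard politician $i$'s platforms as elements of $L^\infty$ of the distribution of $z_i$, with the weak$^*$ topology. The platforms of cost at most $s$ form a compact convex set. The functions $c$, $n_I$ and $n_C$ are continuous, and $M$ is affine and continuous in each argument separately. The safe platforms form a closed set that contains $x\equiv1$. Hence the minima defining $c^*$ and $m(s)$ are attained.

We use the following case of the minimax theorem of \citet{sion}. If a function on a product of two compact convex subsets of topological vector spaces is affine and continuous in each argument, then its max-min equals its min-max.

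\begin{proof}[Proof of Proposition \ref{pr:general}]
For use in Appendix \ref{app:ext}, we let the Incumbent win when $M\ge-\delta$, where $\delta\ge0$. The proposition is the case $\delta=0$.

(a) Suppose that $y$ is affordable and beats $x$. Then $c(y)>0$, because $M(x,0)\ge0$. For small $\epsilon>0$, the platform $(1-\epsilon)y$ still beats $x$, and its rent is positive and strictly larger than that of $y$. So the Challenger cannot win in equilibrium. He therefore earns zero, and the same observation shows that the Incumbent's platform must be safe. If it cost more than $c^*$, she would switch to a cheaper safe one.

(b) Let $x^*$ be safe with cost $c^*\le v$. The Challenger earns zero against $x^*$ whatever he does. It suffices to find an affordable $y^*$ that beats every platform of cost below $c^*$. If $c^*=0$, there is nothing to prove, so let $c^*>0$.

Suppose that $m(v)>0$. No $x$ with $c(x)\le c^*$ has $\min_yM(x,y)>-\delta$, where $y$ ranges over affordable platforms. Otherwise $(1-\epsilon)x$ would be safe and would cost less than $c^*$. By the minimax theorem, some affordable $y^*$ satisfies $M(x,y^*)\le-\delta$ whenever $c(x)\le c^*$. Now suppose that $c(x)<c^*$ and $M(x,y^*)\ge-\delta$. For small $\epsilon>0$, the platform $x'=\epsilon+(1-\epsilon)x$ costs at most $c^*$, and
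\[
M(x',y^*)=(1-\epsilon)M(x,y^*)+\epsilon\,n_C(y^*)>-\delta .
\]
This is a contradiction, so $y^*$ has the required property.

Suppose instead that $m(v')=0$ with $v'<v$. We need this case only for $\delta=0$. Let $y_0$ attain $m(v')$, and put $y^*=\eta+(1-\eta)y_0$ with $\eta=v-v'$. Then $M(x,y^*)\le-\eta\,n_I(x)$. Any $x$ that wins against $y^*$ has $n_I(x)=0$, so it is safe and costs at least $c^*$.

(c) For affordable $y$, equation \eqref{eq:M} gives $M(\eta+(1-\eta)x,y)\ge\eta\,n_C(y)-n_I(x)$. Hence
\begin{equation}\label{eq:suff}
n_I(x)\le\eta\,m(v)+\delta\quad\Longrightarrow\quad \eta+(1-\eta)x\text{ is safe}.
\end{equation}
Next, let $y_0$ attain $m(v-\eta)$. The platform $y=\eta+(1-\eta)y_0$ is affordable, and $M(x,y)\le n_C(y_0)-\eta\,n_I(x)$. Hence
\begin{equation}\label{eq:nec}
x\text{ is safe}\quad\Longrightarrow\quad \eta\,n_I(x)\le m(v-\eta)+\delta .
\end{equation}
Setting $\delta=0$ gives the claim.
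\end{proof}

The remaining proofs use two lemmas.

\begin{lemma}\label{lem:exist}
Suppose that $(t,z_I,z_C)$ has the same distribution as $(1-t,1-z_C,1-z_I)$, and that $\Pr(t\in L\mid z_C)>0$ almost surely. Then an equilibrium exists for every $\delta\ge0$.
\end{lemma}

\begin{proof}
Given an affordable $y$, put $x(z)=y(1-z)$. By the symmetry, $c(x)=c(y)$ and
\[
\E\big[\one_R(t)\,y(z_C)(1-x(z_I))\big]=\E\big[\one_R(1-t)\,x(z_I)(1-y(z_C))\big].
\]
Since $r<\ell$, we have $\one_R(1-t)\le\one_L(t)$, so $M(x,y)\ge0$. The minimax theorem now yields an affordable safe platform. Also, an affordable $y$ is below one with positive probability, because $v<1$. Thus $m(v)>0$, and the proof of Proposition \ref{pr:general}(b) applies.
\end{proof}

\begin{lemma}\label{lem:first}
Take a sequence of data with vanishing errors, with $\delta\to0$, and corresponding equilibria.
\begin{enumerate}
\item[(i)] If $v<r$, then $\int_Lq\to v$. If $v=r$, then $\int_{L\cup R}q\to r$.
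\item[(ii)] If $v>r$ and $\limsup c^*\le r$, then $q\to\one_R$ in $L^1$.
\item[(iii)] If $v>\ell$, then $\int_Rq\to r$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to consider subsequences along which $\int_Lq\to u$ and $\int_Rq\to w$. Let $y=\theta_L\one_L+\theta_R\one_R$ on the interiors of $L$ and $R$, and $y=0$ elsewhere, where $\theta_L,\theta_R\in[0,1]$ and $\theta_L\ell+\theta_Rr<v$. Vanishing errors imply $\Pr(y(z_C)\ne y(t))\to0$. So $y$ is eventually affordable, and safety of the Incumbent's platform gives in the limit
\begin{equation}\label{eq:first}
(1-\theta_L)\,u\ \ge\ \theta_R\,(r-w).
\end{equation}

(i) Take $\theta_L=0$ and let $\theta_R\uparrow v/r$. This gives $u\ge v-(v/r)w$, while the budget gives $u+w\le v$. If $v<r$, then $w=0$ and $u=v$. If $v=r$, then $u+w=r$.

(ii) Take $\theta_R=1$ and a small $\theta_L>0$. Since $u+w\le r$, we get $(1-\theta_L)u\ge r-w\ge u$. Hence $u=0$ and $w=r$. As $\limsup\int_0^1q\le r$, the claim follows.

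(iii) Take $\theta_L=1$ and a small $\theta_R>0$ in \eqref{eq:first}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:limit}]
Assumption \ref{as:add} gives the symmetry required in Lemma \ref{lem:exist}. A symmetric, single-peaked density with unbounded support is positive everywhere, which gives the other condition. So an equilibrium exists.

\emph{Step 1: three estimates.} For an interval $T\subseteq[0,1]$ of positive length, let $T^k$ be its closed $k$-neighborhood in $\mathbb R$. The records of voters in $T$ have density $h_T(z)=\Pr(z-\sigma e\in T)$. As $\sigma\to0$, $h_T\to\one_T$ in $L^1(\mathbb R)$. In particular, uniformly over the platforms of either politician,
\begin{equation}\label{eq:cost}
c(x)=\int_0^1x(z)\,dz+o(1).
\end{equation}
A voter in $T$ has a record outside $T^k$ only if her error exceeds $k$ in absolute value, so
\begin{equation}\label{eq:miss}
n_I(\one_{R^k})\le H(k/\sigma),\qquad n_C(\one_{L^k})\le H(k/\sigma).
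\end{equation}
Now let $0<k_1<k_2$ and $z\in T^{k_1}$. Then $h_T(z)$ is the probability that $\sigma e$ lies in an interval of length $|T|$ whose center is within $k_1+|T|/2$ of zero. Since the density is symmetric and single-peaked,
\[
h_T(z)\ge\Pr(k_1<\sigma e\le k_1+|T|)=\tfrac12\big[H(k_1/\sigma)-H((k_1+|T|)/\sigma)\big].
\]
By Assumption \ref{as:thin}, the right side is $(\frac12-o(1))H(k_1/\sigma)$, and therefore
\begin{equation}\label{eq:ratio}
\frac{\inf_{z\in T^{k_1}}h_T(z)}{H(k_2/\sigma)}\to\infty .
\end{equation}
We write $d=d(v)$ and
\begin{align*}
g_L(k)&=|L^k\cap[0,1]|=\min\{\ell+2k,\ \tfrac12+k,\ 1\},\\
g_R(k)&=|R^k\cap[0,1]|=\min\{r+2k,\ \tfrac12+k,\ 1\}.
\end{align*}
Then $g_L(k)>v$ for $k>d$, and $g_L(k)<v$ for $0\le k<d$. Also, $S(v)=R^d\cap[0,1]$.

\emph{Step 2: a margin wider than $d$ suffices.} Fix $d<k_1<k_2$ and $\eta\in(0,v)$. By \eqref{eq:cost}, uniformly over affordable $y$,
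\[
\int_{L^{k_1}\cap[0,1]}(1-y)\ \ge\ g_L(k_1)-v-o(1),
\]
and the right side has a positive limit. Since $n_C(y)=\int h_L(1-y)$, estimate \eqref{eq:ratio} gives
\begin{equation}\label{eq:mlarge}
m(v)/H(k_2/\sigma)\to\infty .
\end{equation}
By \eqref{eq:miss} and \eqref{eq:suff}, the platform $\eta+(1-\eta)\one_{R^{k_2}}$ is safe for small $\sigma$. It costs at most $\eta+g_R(k_2)+o(1)$. Letting $\eta\downarrow0$ and $k_2\downarrow d$, we obtain
\begin{equation}\label{eq:upper}
\limsup c^*\le g_R(d)=|S(v)|.
\end{equation}
If $r<v\le\ell$, then $d=0$, and Lemma \ref{lem:first}(ii) gives $q\to\one_R$. From now on, let $v>\ell$, so that $d>0$.

\emph{Step 3: every margin narrower than $d$ must be served.} Fix $0<k_1<k_2<d$ and $0<\eta<v-g_L(k_2)$. For small $\sigma$, the platform $\one_{L^{k_2}}$ costs at most $v-\eta$. Hence $m(v-\eta)\le H(k_2/\sigma)$ by \eqref{eq:miss}. By \eqref{eq:nec}, every safe $x$ satisfies
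\[
\int h_R\,(1-x)=n_I(x)\le H(k_2/\sigma)/\eta .
\]
Estimate \eqref{eq:ratio} then gives $\int_{R^{k_1}}(1-x)\to0$. Since $k_1<d$ is arbitrary, $\int_{S(v)}(1-x)\to0$.

\emph{Step 4: conclusion.} An equilibrium platform $x$ is safe and costs $c^*$. Step 3, \eqref{eq:cost} and \eqref{eq:upper} imply $\int_0^1|x-\one_{S(v)}|\to0$. Therefore
\[
\int_0^1|q-\one_{S(v)}|\le\E\big|x(z_I)-\one_{S(v)}(z_I)\big|+\Pr\big(\one_{S(v)}(z_I)\ne\one_{S(v)}(t)\big)\to0,
\]
where the first term vanishes by \eqref{eq:cost} applied to $|x-\one_{S(v)}|$.

The rent tends to $v-g_R(d)$. This equals $v-r$, $\Delta$, $1-r-v$ and $0$ on the four successive ranges in \eqref{eq:A}, which is the stated formula. Finally, $S(v)=R$ exactly when $d=0$, that is, when $v\le\ell$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:other}]
(a) The case $v<r$ is Lemma \ref{lem:first}(i). Let $r<v<\ell$. Since $n_C(y)\ge\ell-c(y)$, we have $m(v)\ge\ell-v>0$. Meanwhile $n_I(\one_R)\to0$ and $c(\one_R)\to r$. By \eqref{eq:suff}, the platform $\eta+(1-\eta)\one_R$ is eventually safe for each $\eta\in(0,v)$. So $\limsup c^*\le r$, and Lemma \ref{lem:first}(ii) applies.

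(b) We keep the notation $T^k$ and $h_T$. The convergence $h_T\to\one_T$ and estimate \eqref{eq:cost} do not require Assumption \ref{as:thin}.

Suppose that $|e|\le\bar e$. The platforms $\one_{R^{\sigma\bar e}}$ and $\one_{L^{\sigma\bar e}}$ miss nobody, and they cost $r+o(1)$ and $\ell+o(1)$. The first is safe. Proposition \ref{pr:general}(b) gives existence for small $\sigma$, and Lemma \ref{lem:first}(ii) gives $q\to\one_R$.

Suppose that $e$ is unbounded. Lemma \ref{lem:exist} gives existence. Fix $0<k<\min\{\frac{v-\ell}2,\frac12-\ell\}$. Let $y$ equal one on $L^k$ and outside $[0,1]$, and zero elsewhere. Its cost tends to $\ell+2k<v$. Put $p=\Pr(k<\sigma e\le k+r)>0$ and
\[
J_1=\left[\tfrac12-\ell-k,\tfrac12-k\right),\qquad J_2=\left[\tfrac12-k,\tfrac12\right),\qquad O=[0,1]\setminus(L^k\cup R).
\]
These are disjoint subsets of $[0,1]\setminus R$, and $y=1$ on $J_1\cup J_2$. The density $f_\sigma$ of $\sigma e$ is symmetric and single-peaked, so
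\[
h_R\le p\ \text{ on }J_1,\qquad h_R\ge p\ \text{ on }J_2,\qquad
h_L\le\Pr(k<\sigma e\le k+\ell)\le\frac{\ell}{r}\,p\ \text{ on }O .
\]
Moreover, $R\setminus L^k\subseteq[\frac12+k,\frac12+k+r]$, which implies
\[
\int_{R\setminus L^k}h_L\ \le\ \int_0^r\!\!\int_0^\ell f_\sigma(k+u+w)\,dw\,du\ =\ \int_{J_1}h_R .
\]
The file is shared, so $M(x,y)=\int h_L\,x(1-y)-\int h_R\,y(1-x)$. For an equilibrium platform $x$ and small $\sigma$, we obtain
\begin{align*}
0\le M(x,y)&\le\int_{R\setminus L^k}h_L+\int_Oh_L\,x-\int_{J_1\cup J_2}h_R\,(1-x)\\
&\le p\left(\frac\ell r\int_Ox+\int_{J_1}x+\int_{J_2}x-k\right).
\end{align*}
Hence $\int_{[0,1]\setminus R}x\ge rk/\ell$. Also, $\int_Rx=\int h_R\,x+o(1)=\int_Rq+o(1)\to r$ by Lemma \ref{lem:first}(iii). By \eqref{eq:cost}, $\liminf c^*\ge r+rk/\ell$. Letting $k$ increase to its upper bound proves the claim.

(c) The conditions are necessary by Lemma \ref{lem:first}(iii) and the budget constraint. For sufficiency, we may assume $R\subseteq S$. Let $0<\varepsilon<v-\ell$, and consider the following shared file. Voters outside $R$ are recorded correctly. A voter in $R$ is recorded correctly with probability $1-\varepsilon$, and otherwise receives a record drawn uniformly from $S$.

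The distribution of records is equivalent to Lebesgue measure on $[0,1]$, and a voter's record lies in $S$ exactly when her position does. The platform $\one_L$ misses none of the Challenger's swing voters and costs at most $\ell+\varepsilon<v$. By \eqref{eq:nec} and \eqref{eq:M}, $x$ is safe if and only if $n_I(x)=0$, that is, if and only if $x=1$ almost everywhere on $S$. So $\one_S$ is the unique cheapest safe platform, and it costs $|S|\le v$. By Proposition \ref{pr:general}, an equilibrium exists, and every equilibrium has $q=\one_S$. Now let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:welfare}]
We use the identities $r=(1-4r)\ell$ and $r=\ell/(1+4\ell)$. The function $U$ is increasing and convex, and $U(v)<v$.

\emph{Budgets up to $\ell$.} Since $(1-r)(1-4r^2)-(1-4r)=r(3-4r+4r^2)>0$, we have
\[
U(r)<r(1-r)<\frac{r}{1-\Delta}=U(\ell).
\]
So $r<\bar v<\ell$, and on $(r,\ell]$ we have $A>U$ exactly when $v<\bar v$.

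If $v<r$, Lemma \ref{lem:first}(i) gives $B(q)\ge\int_Lq\to v>U(v)$. If $v=r$, it shows that a mass $r-o(1)$ of voters in $L\cup R$ is served. Among these voters, those in $R$ value the good least. Hence $\liminf B(q)\ge r(1-r)>U(r)$.

\emph{Budgets in $[\ell,1-\ell]$.} Expanding and using $\Delta=4\ell r$ gives
\[
(1-r)(v-\Delta)(1-4rv)-(1-4r)v=4r(1-r)(\beta v-v^2-\ell).
\]
Dividing by $(1-4r)v$, we get for all $v\in(0,1)$
\begin{equation}\label{eq:id}
\frac{(1-r)(v-\Delta)}{U(v)}=1+4\ell(1-r)\left(\beta-v-\frac\ell v\right).
\end{equation}
So on $[\ell,1-\ell]$ we have $A>U$ exactly when $v+\ell/v<\beta$.

The reverse strict inequality holds at both endpoints. There $v+\ell/v$ equals $1+\ell$ and $1+\ell^2/(1-\ell)$, and the second value is the smaller one. On the other hand, $\beta<\frac9{10}+\Delta$, and
\[
\Delta-\frac{\ell^2}{1-\ell}=\frac{\ell^2(3-8\ell)}{1+3\ell-4\ell^2}\le\frac1{16},
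\]
because the numerator is at most $\frac1{16}$ and the denominator is at least one.

The set $\{v>0:v+\ell/v<\beta\}$ is nonempty exactly when $\beta>2\sqrt\ell$, and it then equals $(v_-,v_+)$. As a function of $\ell\in(0,\frac12)$,
\[
\beta=1-\frac1{4(1+3\ell)}+\ell-\frac{\ell}{1+4\ell},\qquad
\beta'=1+\frac{3}{4(1+3\ell)^2}-\frac1{(1+4\ell)^2}.
\]
Since $1+4\ell\le\frac65(1+3\ell)$, we have $\beta'\le1+\frac1{18}<\sqrt2<1/\sqrt\ell$. Thus $\beta-2\sqrt\ell$ is strictly decreasing. It tends to $\frac34$ as $\ell\to0$ and equals $-\frac1{56}$ at $\ell=\frac14$. It therefore has a unique zero $\ell^*<\frac14$. Numerically $\ell^*\approx0.233$, and $\alpha^*=4\ell^*/(1+2\ell^*)\approx0.636$.

For $\ell<\ell^*$, the interval $[v_-,v_+]$ contains $\sqrt\ell\in(\ell,1-\ell)$ and contains neither $\ell$ nor $1-\ell$. So it lies in $(\ell,1-\ell)$. This gives case (ii). As $\alpha\to0$, we have $\ell\to0$ and $\beta\to\frac34$, which gives the limits of $v_\pm$.

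\emph{Budgets above $1-\ell$.} Here $A(v)\le v^2$, since $(1-r)(2v-1+r)=v^2-(v-1+r)^2$. Also, $v^2>U(v)$ is equivalent to $4r(1+v)>1$. If $\alpha\le\frac23$, then $r\le\frac18$, and this never holds. If $\alpha>\frac23$, it holds near $v=1$, where $A(v)=v^2$.

Suppose that $A(v_0)>U(v_0)$ for some $v_0>1-\ell$. Then $4r(1+v)>1$ for all $v\ge v_0$, so $A>U$ on $[\max\{v_0,1-r\},1)$. If $v_0<1-r$, then $A-U$ is concave on $[v_0,1-r]$ and positive at both ends, so it is positive throughout. Since $A-U$ is continuous and negative at $1-\ell$, case (iii) follows.

\emph{The lower bound.} On $(r,\ell]$, the ratio $A/U$ decreases to $(1-r)(1-\Delta)$. For $v\ge\ell$, formula \eqref{eq:A} gives $A(v)\ge(1-r)(v-\Delta)$, and $v+\ell/v\le1+\ell$. Both hold with equality at $v=\ell$. By \eqref{eq:id}, the ratio is smallest at $v=\ell$. Finally, $r<\frac16$ and $\Delta<\frac13$ give $(1-r)(1-\Delta)>\frac59$.
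\end{proof}

\subsection{Extension: leads, unequal precision and mismatched records}\label{app:ext}

Give the Incumbent a \emph{lead} $\delta\ge0$, so that she wins whenever $M\ge-\delta$. We first keep the errors $(e_I,e_C)$ of Assumptions \ref{as:add} and \ref{as:thin}, but set
\[
z_I=t+\rho\sigma e_I,\qquad z_C=t+\sigma e_C,
\]
for a fixed $\rho>0$. We let the lead $\delta_\sigma$ tend to zero in such a way that $\rho\sigma H^{-1}(\delta_\sigma)\to D\in[0,\infty]$, where $H^{-1}(0)=\infty$. Thus $D$ is the margin at which the lead absorbs the Incumbent's misses. For standard normal errors, $D=\lim\rho\sigma\sqrt{2\ln(1/\delta_\sigma)}$.

\begin{proposition}\label{pr:lead}
In this setting, let $v>\ell$, $d_I=\min\{\rho\,d(v),D\}$ and $S=R^{d_I}\cap[0,1]$.

If $|S|<v$, equilibria exist for small $\sigma$, and their allocations converge in $L^1$ to $\one_S$.

If $|S|>v$, then for small $\sigma$ the Challenger has an affordable platform that beats every affordable platform of the Incumbent, and there is no pure-strategy equilibrium.
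\end{proposition}

\begin{proof}
For the Incumbent, \eqref{eq:miss} and \eqref{eq:ratio} hold with $\rho\sigma$ in place of $\sigma$.

Let $k>d_I$. If $k>D$, then eventually $H(k/(\rho\sigma))\le\delta_\sigma$. If $k>\rho\,d(v)$, then \eqref{eq:mlarge} with $k_2=k/\rho$ gives $m(v)/H(k/(\rho\sigma))\to\infty$. In either case, \eqref{eq:suff} shows that $\eta+(1-\eta)\one_{R^k}$ is eventually safe for each $\eta\in(0,v)$. Hence $\limsup c^*\le|S|$.

Suppose that $d_I>0$, and let $0<k_1<k_2<d_I$. Eventually $\delta_\sigma\le H(k_2/(\rho\sigma))$. Since $k_2/\rho<d(v)$, for a small fixed $\eta$ we also eventually have $m(v-\eta)\le H(k_2/(\rho\sigma))$. By \eqref{eq:nec}, every safe $x$ has $n_I(x)\le2H(k_2/(\rho\sigma))/\eta$. By \eqref{eq:ratio}, $\int_{R^{k_1}}(1-x)\to0$. Therefore $\int_S(1-x)\to0$ and $c^*\to|S|$.

If $|S|<v$, then eventually $c^*<v$, and $m(v)>0$ gives existence. The allocations converge by Step 4 of the proof of Proposition \ref{pr:limit} if $d_I>0$, and by Lemma \ref{lem:first}(ii) if $d_I=0$.

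If $|S|>v$, then $d_I>0$ and eventually $c^*>v$. The max-min of $M$ over affordable platforms is then below $-\delta$, and the minimax theorem supplies the Challenger's platform. Part (a) of Proposition \ref{pr:general} rules out an equilibrium.
\end{proof}

Relative precision thus matters however accurate both files are. With no lead and $\ell<v\le1-\ell$, the Incumbent's spending tends to $r+\rho(v-\ell)$ when $\rho<(v-r)/(v-\ell)$. For larger $\rho$, the Challenger can guarantee victory.

The last result holds at a fixed error rate. Define
\[
\Gamma=\min\{\ell(v-\ell),\ r(v-r)\},\qquad
\phi=\max\left\{0,\ \frac{v-\ell-r}{1-\ell-r}\right\},\qquad
\lambda=\ell-\phi\Delta .
\]

\begin{proposition}\label{pr:mismatch}
Let $\ell<v\le1-r$ and $0<\varepsilon\le\frac12$. Suppose that the file is shared, and that each record is correct with probability $1-\varepsilon$ and is otherwise an independent uniform draw from $[0,1]$. If $0\le\delta\le\varepsilon\Gamma$, then an equilibrium exists, and equilibrium spending satisfies
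\[
c_0\le c^*\le c_0+\frac\varepsilon2,\qquad\text{where}\quad c_0=r+\frac{\Gamma-\delta/\varepsilon}{\lambda}.
\]
\end{proposition}

\begin{proof}
Existence follows from Lemma \ref{lem:exist}. Records are uniform on $[0,1]$. Let $P=[0,1]\setminus(L\cup R)$, and let $\pi_L$ and $\pi_R$ be the probabilities of $t\in L$ and $t\in R$ given the record. Then
\[
(\pi_L,\pi_R)=
\begin{cases}
(1-\varepsilon+\varepsilon\ell,\ \varepsilon r)&\text{on }L,\\
(\varepsilon\ell,\ 1-\varepsilon+\varepsilon r)&\text{on }R,\\
(\varepsilon\ell,\ \varepsilon r)&\text{on }P,
\end{cases}
\]
and $M(x,y)=\int_0^1\big[\pi_Lx(1-y)-\pi_Ry(1-x)\big]$.

Let $y^*$ equal $1$ on $L$, $\theta=\min\{1,(v-\ell)/r\}$ on $R$, and $\phi$ on $P$. It costs exactly $v$, and
\[
M(\one_R,y^*)=-\varepsilon(\ell r\theta+r\phi|P|)=-\varepsilon\Gamma .
\]
The coefficient of $x$ in $M(x,y^*)$ is $\pi_L(1-y^*)+\pi_Ry^*$. It equals $\varepsilon r\le\varepsilon\lambda$ on $L$, equals $\varepsilon\lambda$ on $P$, and is at least $\varepsilon\ell\ge\varepsilon\lambda$ on $R$. Therefore
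\[
M(x,y^*)\le-\varepsilon\Gamma+\varepsilon\lambda\,(c(x)-r),
\]
and every safe platform costs at least $c_0$.

For the upper bound, put $\xi=(c_0-r)/|P|\ge0$. We have $\xi\le1$ because $\Gamma\le\lambda|P|$. Indeed, if $v\le\ell+r$, then $\Gamma\le\ell r\le\ell|P|=\lambda|P|$. Otherwise, $\lambda|P|-\Gamma=\ell(1-r-v)\ge0$.

Let $x$ equal $2\varepsilon\ell$ on $L$, $1$ on $R$, and $\xi$ on $P$. Then $M(x,y^*)\ge-\varepsilon\Gamma+\varepsilon\lambda\xi|P|=-\delta$. The coefficient of $-y$ in $M(x,y)$ is $\pi_Lx+\pi_R(1-x)$. It is a positive constant on each of the three sets: at least $\varepsilon\ell$ on $L$, exactly $\varepsilon\ell$ on $R$, and at most $\varepsilon\ell$ on $P$. Since $y^*$ spends the budget in this order, it minimizes $M(x,\cdot)$ over affordable platforms. So $x$ is safe, and it costs $c_0+2\varepsilon\ell^2\le c_0+\varepsilon/2$.
\end{proof}

Up to a term of at most $\varepsilon/2$, spending depends on the lead and the error rate only through their ratio. Return to the example $\alpha=v=\frac12$, and give the Incumbent a lead of $0.1\%$ of the electorate. With a correct file, she serves at most $10\%$ of the voters. If one record in ten is mismatched, she serves more than $30\%$.

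\end{document}
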